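# Splitting the primal-dual interior-point step: tight iteration bounds for smooth convex programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ulbrich, Ulbrich, and Vicente (2004) split the primal-dual Newton step into a normal and a tangential part with separate step sizes, and keep the residuals below a fixed multiple of the complementarity gap $\mu$. We determine what the second step size is worth inside this neighborhood. The problems are convex, with $C^4$ data, a bounded feasible set, and a Slater point. The centering parameter is fixed, and neither nondegeneracy nor self-concordance is assumed.

Suppose the normal step size may be up to $\Lambda$ times the tangential one. With the best step sizes, the worst-case number of steps needed to reach $\mu\le\epsilon$ from a fixed starting point has exact order $\epsilon^{-1/2}+(\Lambda\epsilon)^{-1}$. Splitting thus improves $\epsilon^{-1}$ to $\epsilon^{-1/2}$, and no method taking damped steps toward the linearized constraints in this neighborhood has a better order. The upper bound uses a new step-size rule. The lower bounds hold for all rules and use problems in two variables.

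For the worst feasible starting point the gain disappears. It returns when centrality is moved from the normal step to the tangential step.

**Key words.** interior-point methods – primal-dual – normal and tangential steps – iteration complexity – lower bounds

## 1. Introduction

In this paper we measure the benefit of damping the two parts of a primal-dual interior-point step separately. Ulbrich, Ulbrich, and Vicente [11] write the Newton step as the sum of a *normal* step, aimed at feasibility and centrality, and a *tangential* step, aimed at the gradient of the Lagrangian and the gap $\mu$. The two parts receive step sizes $\alpha^n\ge\alpha^t$. As in El-Bakry, Tapia, Tsuchiya, and Zhang [5], the iterates stay in a neighborhood where all residuals are at most a multiple of $\mu$.

In [11] the splitting serves the filter, each part controlling one filter coordinate. The convergence theorem there assumes a uniformly bounded inverse Jacobian and gives no rate. It leaves a basic question untouched: *can two step sizes do anything that one cannot?*

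We answer this question for convex programs with $C^4$ data, a bounded feasible set, and a Slater point, and for a fixed centering parameter. The table gives the exact order of the worst-case number of steps needed to reach $\mu\le\epsilon$ inside the neighborhood, when the step sizes are chosen as well as possible.

| step sizes | fixed starting point | worst feasible starting point |
|---|---|---|
| one for the whole step | $\epsilon^{-1}$ | $\epsilon^{-1}$ |
| normal and tangential, as in [11] | $\epsilon^{-1/2}$ | $\epsilon^{-1}$ |
| one for feasibility, one for the rest | $\epsilon^{-1/2}$ | $\epsilon^{-1/2}$ |

The constants depend on the dimension, the constraints, and bounds on the derivatives of the objective. The starting points satisfy condition (C3) below. In the last column they may be poorly centered and have a small gap, as in a warm start. We also obtain the whole trade-off in the first column: the restriction $\alpha^n\le\Lambda\alpha^t$ leads to the order $\epsilon^{-1/2}+(\Lambda\epsilon)^{-1}$. The lower bounds for the middle row apply to the algorithm of [11] with its Newton-based restoration. The upper bounds are for a different step-size rule, which needs no filter.

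Infeasible primal-dual methods for general convex programs have long been known to converge [3], while polynomial bounds rely on structure such as self-concordance [10]. For convex programs with Lipschitz first and second derivatives, Hinder and Ye [8] and, recently, Hamad and Hinder [7] obtain bounds of order $\epsilon^{-2/3}$, up to logarithms, for barrier methods with strictly feasible iterates. Our exponent is smaller and is reached with unregularized Newton steps from infeasible points, but it needs more smoothness. We know of no earlier matching upper and lower bounds in $\epsilon$ for the neighborhood of [5, 11]. Known lower bounds for linear programming, such as [2], concern growth with the dimension.

Square-root gains of a related kind have appeared before. Ai and Zhang [1] use two step sizes, for a different splitting, to improve the dependence on the dimension for linear complementarity problems. Dvurechensky and Nesterov [4] show that path following improves the bound for the damped Newton method on self-concordant functions to roughly its square root. We borrow two further ideas. The upper bound uses Glaeser's inequality [6] for the Hessian of a convex function, as Nesterov does in [9]. The lower bounds start from the recursion for a quadratic residual that underlies the failure example of Wächter and Biegler [12].

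Section 2 explains the mechanism. Section 3 defines the steps and states the estimates, which are proved in an appendix. The method is given in Section 4 and analyzed in Section 5. Section 6 contains the lower bounds, and Section 7 discusses their scope.

All norms are Euclidean, $e$ is the vector of ones, $X=\operatorname{diag}(x)$, and $Z=\operatorname{diag}(z)$. We consider

$$\min f(u)\quad\text{s.t.}\quad h(x)=\begin{pmatrix}g(u)+v\\ Au-\beta\end{pmatrix}=0,\qquad x=(u,v)\ge0, \tag{1}$$

where $x\in\mathbb R^n$ and $v\in\mathbb R^p$ is the vector of slacks. The two blocks of $h$ are called $h^g$ and $h^A$.

## 2. Basic concept of step splitting

Consider the single constraint $h(u,v)=u^2-1+v=0$. A step that removes the fraction $a$ of the linearized residual gives

$$h^+=(1-a)h+\Delta u^2. \tag{2}$$

If $h$ is to remain of order $\mu$, then on average $\Delta u^2\lesssim a\mu$. Suppose that the central path travels a distance of order one while $\mu$ is halved. A tangential step size $t$ then gives $|\Delta u|\approx t$, so $t^2\lesssim a\mu$. With $a=t$ this forces $t\lesssim\mu$, whereas $a\approx1$ allows $t\approx\sqrt\mu$.

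This is only motivation, and two obstacles separate it from an upper bound. First, the gradient of the Lagrangian belongs to the tangential step, so its linearization error must be $O(t\mu)$. The usual estimate $O(t^2)$ would again force $t\lesssim\mu$. We show that convexity improves it to $O(\sqrt\mu\,t^2)$. Second, the normal step must remain short, although the inverse Jacobian can be of order $1/\mu$. We control it by weighting each residual with its multiplier.

## 3. Interior-point framework

### 3.1. Step computation

Let $w=(x,y,z)$, with $y=(y^g,y^A)$ and $z=(z^u,z^v)$. Set

$$\ell(w)=f(u)+h(x)^Ty-x^Tz,\qquad H=\nabla^2_{xx}\ell(w),\qquad \mu=x^Tz/n,$$

$$\theta_h=\|h(x)\|,\qquad \theta_c=\|Xz-\mu e\|,\qquad \theta_\ell=\|\nabla_x\ell(w)\|.$$

Fix $\gamma,\sigma\in(0,1)$ and $M>0$. The neighborhood of [11] is

$$\mathcal N(\gamma,M)=\{w:\ (x,z)>0,\ Xz\ge\gamma\mu e,\ \theta_h+\theta_\ell\le M\mu\}. \tag{3}$$

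At its points, $x_iz_i\le n\mu$ and $\theta_c\le n\mu$.

For step sizes $0\le t\le b\le a\le1$, the new point is $w^+=w+\Delta w$, where

$$H\Delta x+\nabla h(x)\Delta y-\Delta z=-t\,\nabla_x\ell(w), \tag{4a}$$

$$\nabla h(x)^T\Delta x=-a\,h(x), \tag{4b}$$

$$Z\Delta x+X\Delta z=-b\,(Xz-\mu e)-t(1-\sigma)\mu e. \tag{4c}$$

The rows of the table correspond to $a=b=t$, to $a=b=\alpha^n$ with $t=\alpha^t$, and to $b=t$.

It is convenient to work in the following subset of $\mathcal N(\gamma,M)$:

$$\mathcal N'=\{w:\ (x,z)>0,\ y^g=z^v,\ Xz\ge\gamma\mu e,\ \max\{\theta_h,\theta_\ell\}\le M\mu/2\}.$$

The equation $y^g=z^v$ says that $\nabla_v\ell=0$. It is linear, so (4a) preserves it.

**Assumption 1.**

- (C1) The functions $f,g_1,\dots,g_p$ are convex and $C^4$ on $\mathbb R^{n-p}$, and $A$ has full row rank.
- (C2) The feasible set of (1) is bounded and contains a point $\hat x>0$.
- (C3) $w_0\in\mathcal N'$ and $\mu_0\le\bar\mu$, where $\bar\mu\ge1$.

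Any point with $(x_0,z_0)>0$ and $y^g_0=z^v_0$ satisfies (C3) for suitable $\gamma$, $M$, and $\bar\mu$.

### 3.2. Step estimates

Assumption 1 is in force through Section 5. Constants may depend on the constraints, on $\gamma,M,\sigma,\bar\mu$, and on $w_0$. They depend on $f$ only through a bound on its derivatives of orders one to four on a ball determined by the constraints and $M\bar\mu$. The letter $C$ denotes such a constant and may change from line to line. If $h(x_0)=0$, the constants in this section do not depend on $w_0$.

**Lemma 1.** *There is a constant $B$ with the following property. If $w_0,\dots,w_k\in\mathcal N'$ are generated by steps (4) and $\mu_k\le\bar\mu$, then $\|w_k\|\le B$.*

In the next two lemmas, $w\in\mathcal N'$ satisfies $\|w\|\le B$ and $\mu\le\bar\mu$. Define

$$\delta_f=\frac1\mu\Big(\sum_{i=1}^p y^g_i|h^g_i(x)|+\|h^A(x)\|\Big),\qquad \delta_c=\frac{\theta_c}{\mu},\qquad \tau=a\delta_f+b\delta_c+t. \tag{5}$$

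**Lemma 2.** *System (4) has a unique solution, and*

$$\|X^{-1}\Delta x\|+\|Z^{-1}\Delta z\|+\|\Delta w\|\le C\tau,\qquad \Delta x^TH\Delta x\le C\mu\tau^2. \tag{6}$$

**Lemma 3.** *There are constants $\tau_0>0$ and $C_1\ge1$ such that, if $\tau\le\tau_0\sqrt\mu$, then $(x^+,z^+)>0$ and*

$$|\mu^+-(1-(1-\sigma)t)\mu|\le C_1\mu\tau^2, \tag{7}$$

$$X^+z^+-\gamma\mu^+e\ge\big((1-\gamma)\sigma t-C_1\tau^2\big)\mu e, \tag{8}$$

$$\theta_h^+\le(1-a)\theta_h+C_1\tau^2,\qquad \theta_c^+\le(1-b)\theta_c+C_1\mu\tau^2, \tag{9}$$

$$\theta_\ell^+\le(1-t)\theta_\ell+C_1\sqrt\mu\,\tau^2, \tag{10}$$

$$\delta_f^+\le(1-a+C_1\tau)\delta_f+C_1\tau^2,\qquad \delta_c^+\le(1-b+C_1\tau)\delta_c+C_1\tau^2. \tag{11}$$

Estimates (7)–(9) are scaled counterparts of those in [11]. The two obstacles of Section 2 are removed by (10) and (11).

## 4. The split-step method

The method lets the ratio $R=a/t$ grow like $\mu^{-1/2}$ until it reaches the cap $\Lambda$. Variant N uses the splitting of [11]. Variant F reserves the larger step size for feasibility. The two coincide when $\Lambda=1$.

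**Algorithm 1 (Split-step method).**

0. Choose $\Lambda\in[1,\infty]$, a tolerance $\epsilon\in(0,1]$, and a variant. Set $\eta:=1/\bar\mu$.
1. Start a run from $w_0$ with $k:=0$.
2. If $\mu_k\le\epsilon$, stop. Otherwise set
$$R_k=\min\Big\{\Lambda,\ \max\big\{1,\sqrt{\eta/\mu_k}\big\}\Big\},\qquad t_k=\eta R_k\mu_k,\qquad a_k=R_kt_k. \tag{12}$$
Set $b_k=a_k$ in variant N and $b_k=t_k$ in variant F. Compute $w_{k+1}$ from (4).
3. If $w_{k+1}\in\mathcal N'$ and $\mu_{k+1}\le(1-(1-\sigma)t_k/2)\mu_k$, accept the step, increase $k$ by one, and go to step 2. Otherwise halve $\eta$ and go to step 1.

Since $R_k^2\mu_k\le\bar\mu$, we have $t_k\le a_k\le\eta\bar\mu\le1$. The restarts serve only to find a small enough $\eta$ without knowing the problem constants.

*Remark 1.* The stopping measure of [11] is $\theta_h+\theta_c+\mu+\theta_\ell^2$, which lies between $\mu$ and $C\mu$ at the iterates. Moreover, convexity of $\ell$ in $x$, applied between $x_k$ and a minimizer, gives $f(u_k)\le f^*+C\mu_k$. □

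## 5. Global convergence and complexity

To treat the variants together, put

$$(\omega,\delta)=\big((\theta_h+\theta_c)/\mu,\ \delta_f+\delta_c\big)\ \text{ in variant N},\qquad (\omega,\delta)=(\theta_h/\mu,\ \delta_f)\ \text{ in variant F}.$$

In both cases, at every accepted iterate,

$$\delta\le(B+1)\omega\le(B+1)(M+n),\qquad \tau\le(R\delta+n+1)\,t. \tag{13}$$

**Lemma 4.** *There is $\eta_*>0$, independent of $\Lambda$ and $\epsilon$, such that a run with $\eta\le\eta_*$ accepts every step. Its iterates satisfy*

$$\omega_k\le\omega_0(\mu_k/\mu_0)^{\sigma/4}+\sqrt\eta, \tag{14}$$

$$R_k\delta_k\le1\quad\text{whenever }R_k>1. \tag{15}$$

*In variant F with $h(x_0)=0$, the number $\eta_*$ does not depend on $w_0$.*

*Proof.* We use induction, and each smallness requirement on $\eta$ below is independent of $k$ and $\Lambda$. For $k=0$, (14) is clear. If $\omega_0=0$, then $\delta_0=0$. Otherwise we require $\eta_*\le\mu_0$, so that $R_0=1$. Either way (15) holds.

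Assume (14) and (15) at an iterate, and drop the index. By (13) and (15), $\tau\le Ct$. From (12),

$$t^2=\eta a\mu,\qquad t\le\eta\sqrt{\bar\mu\mu}.$$

For small $\eta$, therefore, $t\le1/2$, Lemma 3 applies, and

$$\tau^2\le C\eta a\mu,\qquad \tau^2\le C\eta t,\qquad \sqrt\mu\,\tau^2\le C\eta t\mu.$$

For small $\eta$, (8) now gives $X^+z^+\ge\gamma\mu^+e$, and (7) gives

$$1-(1-\sigma/2)t\le\mu^+/\mu\le1-(1-\sigma)t/2. \tag{16}$$

For $t\le\alpha\le1$ we have $1-\alpha\le(1-\sigma\alpha/2)(1-(1-\sigma/2)t)$. Combining this with (9), (10), and (16) yields

$$\frac{\theta_h^+}{\mu^+}\le\Big(1-\frac{\sigma a}2\Big)\frac{\theta_h}{\mu}+C\eta a,\qquad \frac{\theta_\ell^+}{\mu^+}\le\Big(1-\frac{\sigma t}2\Big)\frac{\theta_\ell}{\mu}+C\eta t,$$

$$\omega^+\le\Big(1-\frac{\sigma a}2\Big)\omega+C\eta a.$$

If $C\eta\le\sigma M/4$, the first two inequalities preserve the bound $M/2$, and the step is accepted. If $C\eta\le\sigma\sqrt\eta/2$, the third preserves (14), because

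$$1-\sigma a/2\le1-\sigma t/2\le(1-t)^{\sigma/4}\le(\mu^+/\mu)^{\sigma/4}.$$

It remains to prove (15) at $w^+$. Suppose $R^+>1$, so that $\mu^+<\eta$, and let $R_*=4(n+2)C_1$.

If $R^+\le2R_*$, then (13) and (14) give

$$R^+\delta^+\le2R_*(B+1)\big(\omega_0(\eta/\mu_0)^{\sigma/4}+\sqrt\eta\big),$$

which is at most one for small $\eta$.

If $R^+>2R_*$, we use $R^+\le R\sqrt{\mu/\mu^+}\le(1+t)R$. This shows that $R>R_*$. Hence $R\delta\le1$, $\tau\le(n+2)t$, and $t\le a/R_*$. By (11) and $Rt=a$,

$$R^+\delta^+\le(1+t)\big(1-a+C_1(n+2)t+2C_1(n+2)^2at\big).$$

The term $C_1(n+2)t$ is at most $a/4$ by the choice of $R_*$. The last term is at most $a/4$ for small $\eta$. Thus $R^+\delta^+\le(1+t)(1-a/2)\le1$.

The starting point entered only through $\omega_0$, $\mu_0$, and the constants of Section 3. In variant F with $h(x_0)=0$ we have $\omega_0=0$, so none of these dependences remains. □

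**Theorem 1.** *Under Assumption 1, both variants of Algorithm 1 stop after at most*

$$C\big(\epsilon^{-1/2}+(\Lambda\epsilon)^{-1}\big)$$

*steps, counting all runs, with $C$ independent of $\Lambda$ and $\epsilon$. Every step satisfies $a_k\le\Lambda t_k$. In variant F with $h(x_0)=0$, the constant does not depend on $w_0$.*

*Proof.* For a run with parameter $\eta$, let $\Phi(\mu)=(\Lambda\mu)^{-1}+(\eta\mu)^{-1/2}$. Either $R_k=\Lambda$ or $R_k\ge\sqrt{\eta/\mu_k}$, so $t_k\Phi(\mu_k)\ge\eta$. Every accepted step therefore gives

$$\Phi(\mu_{k+1})\ge\big(1+(1-\sigma)t_k/4\big)\Phi(\mu_k)\ge\Phi(\mu_k)+(1-\sigma)\eta/4.$$

The run thus has at most $1+4\Phi(\epsilon)/((1-\sigma)\eta)$ steps. By Lemma 4, $\eta$ never falls below $\min\{\eta_*/2,1/\bar\mu\}$, which also bounds the number of runs. □

*Remark 2.* Conditions (14) and (15) can be checked numerically. A longer step of the form (4), with $a\le\Lambda t$, may replace the prescribed one whenever it preserves them and passes the test in step 3 for the prescribed $t_k$. The proof is unchanged. □

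## 6. Lower bounds

All lower bounds use the problem

$$\min\ \lambda u^q\quad\text{s.t.}\quad u^2-1+v=0,\quad (u,v)\ge0, \tag{17}$$

where $\lambda\ge0$ and $q$ is either $1$ or a positive even integer. It satisfies (C1) and (C2). With $z=(z_1,z_2)$,

$$r:=\nabla_u\ell=\lambda qu^{q-1}+2yu-z_1,\qquad \nabla_v\ell=y-z_2.$$

Write $h_k=h(x_k)$. Suppose that $h_0\ge0$, the iterates lie in $\mathcal N(\gamma,M)$, and (4b) holds with $a_k\in[0,1]$. Then (2) gives

$$h_k\ge0,\qquad \Delta u_k^2\le M\mu_{k+1},\qquad \sum_{k=i}^{m-1}\Delta u_k^2\le M\Big(\mu_m+\sum_{k=i}^{m-1}a_k\mu_k\Big). \tag{18}$$

If (4c) also holds, its right-hand side has entries of absolute value at most $2a\mu$, because $n=2$.

### 6.1. A fixed starting point

Let $u_*=\gamma/(6+4M)$.

**Lemma 5.** *Let $w\in\mathcal N(\gamma,M)$ and $h(x)\ge0$.*

i) *If $M\mu\le1$, then $\lambda qu^q\le(2+6M)\mu$.*

ii) *If $u\le u_*$, then $v\ge3/4$ and $\lambda qu^q\ge\gamma\mu/2$.*

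*Proof.* We have $\lambda qu^q=uz_1-2yu^2+ru$, with $\gamma\mu\le uz_1\le2\mu$ and $|r|\le M\mu$.

In case i), $u^2\le1+h\le2$ and $y\ge-M\mu$, which gives the claim.

In case ii), $u\le1/2$ and $v=1-u^2+h\ge3/4$. Hence $z_2\le3\mu$ and $y\le(3+M)\mu$. It follows that $2yu^2-ru\le(3+2M)u\mu\le\gamma\mu/2$. □

**Theorem 2.** *Let $\lambda>0$ and $0<\epsilon\le\min\{1,1/M\}$. Define $U>0$ by $\lambda qU^q=(2+6M)\epsilon$, and assume $2U\le u_*$. Let $w_0,\dots,w_K\in\mathcal N(\gamma,M)$ satisfy $h(x_0)\ge0$, $u_0\ge1/2$, and $\mu_K\le\epsilon$. There is $c>0$, depending only on $\gamma,M,q$, such that:*

i) *If each step satisfies (4b) with some $a_k\in[0,1]$, then $K\ge c\,U/\sqrt\epsilon$.*

ii) *If each step also satisfies (4c), with $0\le t_k\le b_k\le a_k\le\Lambda t_k$ for some $\Lambda\ge1$ and with a centering parameter $\sigma_k\in[0,\sigma]$, then $K\ge c\,(1-\sigma)U^2/(\Lambda\epsilon)$.*

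*Proof.* In this proof $C$ depends only on $\gamma,M,q$. By Lemma 5.i, $u_K\le U$. Let $m$ be the first index with $u_m\le U$, and let $j<m$ be the last index before it with $u_j>2U$. For $j<k\le m$, Lemma 5.ii and (18) give

$$\mu_k\le C\epsilon,\qquad |\Delta u_{k-1}|\le C\sqrt\epsilon. \tag{19}$$

Hence $U\le u_j-u_m\le(m-j)C\sqrt\epsilon$, which proves i).

For ii), set $\Gamma=\Lambda/(1-\sigma)\ge1$, and let $c_0>0$ be a small constant depending only on $\gamma,M,q$. If $\Gamma\sqrt\epsilon>c_0U$, the claim follows from i). Assume therefore that $\Gamma\sqrt\epsilon\le c_0U$. By (19), $u_{j+1}\ge3U/2$.

Let $j<k<m$. Then $u_k>U$, $v_k\ge3/4$, and $\Delta v_k=-a_kh_k-2u_k\Delta u_k$. By (19), both components of the primal step satisfy $|\Delta x_i|/x_i\le C\sqrt\epsilon/U$. From (4c),

$$\Delta x_i\Delta z_i\le\frac{\Delta x_i}{x_i}\,(z_i\Delta x_i+x_i\Delta z_i)\le C\frac{\sqrt\epsilon}{U}\,a_k\mu_k\le\frac{Cc_0}{\Gamma}\,a_k\mu_k.$$

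Since $(1-\sigma_k)t_k\ge a_k/\Gamma$, a small enough $c_0$ gives

$$\mu_{k+1}=\big(1-(1-\sigma_k)t_k\big)\mu_k+\tfrac12\Delta x^T\Delta z\le\mu_k-\frac{a_k\mu_k}{2\Gamma}.$$

Summing, we get $\sum_{j<k<m}a_k\mu_k\le2\Gamma\mu_{j+1}\le C\Gamma\epsilon$. By (18) and the Cauchy–Schwarz inequality,

$$(U/2)^2\le(u_{j+1}-u_m)^2\le K\sum_{j<k<m}\Delta u_k^2\le CK\Gamma\epsilon.\qquad\square$$

Equation (4a) was not used. The theorem therefore also covers quasi-Newton and regularized Hessians. Part i) covers every method in the class studied by Wächter and Biegler [12] whose iterates stay in $\mathcal N(\gamma,M)$.

*Remark 3.* The separation also occurs on a single problem. Take $\lambda=1$ and an even $q\ge6$, and fix a starting point allowed by both theorems. With one step size, at least $c\,\epsilon^{-1+2/q}$ steps are needed as $\epsilon\to0$. Algorithm 1 with $\Lambda=\infty$ needs $O(\epsilon^{-1/2})$. □

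### 6.2. Poorly centered starting points

Algorithm 1 becomes well centered while $\mu$ is still large, and then stays so. In variant N this cannot be left until later. The normal step ties feasibility to centrality, so a long centering step forces a small step size on both.

**Theorem 3.** *Let $\lambda=0$ in (17). There is $c>0$, depending only on $\gamma,M,\sigma$, with the following property. For every small $\epsilon>0$ there is a feasible $w_0\in\mathcal N'$ with $\mu_0=2\epsilon$ such that any steps (4) with $a_k=b_k\ge t_k$, staying in $\mathcal N(\gamma,M)$, need at least $c/\epsilon$ iterations to reach $\mu\le\epsilon$.*

*Proof.* Here constants depend only on $\gamma,M,\sigma$. Take

$$u_0^2=\frac{2-\gamma}{2+\gamma},\qquad v_0=1-u_0^2,\qquad y_0=z_{2,0}=\frac{2\mu_0}{1+u_0^2},\qquad z_{1,0}=2y_0u_0.$$

Then $h_0=r_0=0$, and the two complementarity products are $(2-\gamma)\mu_0$ and $\gamma\mu_0$. The equation $y=z_2$ holds at all iterates. Define

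$$D=uz_1-vz_2,\qquad \varrho(u)=\frac{3u^2-1}{1+u^2}.$$

Then $D_0=2\mu_0\varrho(u_0)$ and $\varrho(u_0)=1-\gamma$. At every iterate,

$$D=y(3u^2-1)-ru-yh,\qquad 2\mu=y(1+u^2)-ru+yh. \tag{20}$$

Choose $\kappa>0$ so that $I=[u_0-\kappa,u_0+\kappa]\subset(0,1)$ and $\varrho\ge e^{-\sigma/8}\varrho(u_0)$ on $I$.

Let $K$ be the first index with $\mu_K\le\epsilon$. Let $m$ be the first index at which $u_m\notin I$, or $\sum_{k<m}a_k\ge1/4$, or $m=K$. Then $\sum_{k<m}a_k\le5/4$. From (4c),

$$\Delta x_i\Delta z_i\le\frac{(z_i\Delta x_i+x_i\Delta z_i)^2}{4x_iz_i}\le\frac{a^2\mu}{\gamma}.$$

Thus $\mu_{k+1}\le(1+a_k/\gamma)\mu_k$, and $\mu_k\le C\epsilon$ for $k\le m$. By (18),

$$\sum_{k<m}\Delta u_k^2\le C\epsilon. \tag{21}$$

If $u_m\notin I$, Cauchy–Schwarz gives $\kappa^2\le Cm\epsilon\le CK\epsilon$, as required.

Suppose instead that $u_k\in I$ for all $k\le m$. Then $u_k$ and $v_k$ are bounded away from zero, and $z_k=O(\epsilon)$. By (4b) and (4c),

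$$|\Delta x_i|\le C(|\Delta u|+a\epsilon),\qquad |\Delta z_i|\le C\epsilon(a+|\Delta u|),\qquad \Delta y=\Delta z_2.$$

In view of (21), the sums over $k<m$ of $|\Delta x_i\Delta z_i|$ and of $|\Delta y\,\Delta u|$ are $O(\epsilon^{3/2})$.

We have $r^+=(1-t)r+2\Delta y\Delta u$ and $D^+=(1-a)D+\Delta u\Delta z_1-\Delta v\Delta z_2$. With $\Pi=\prod_{k<m}(1-(1-\sigma)a_k)$ and $t_k\le a_k$, it follows that

$$r_m=O(\epsilon^{3/2}),\qquad D_m=D_0\prod_{k<m}(1-a_k)+O(\epsilon^{3/2}),\qquad \mu_m\ge\mu_0\Pi-O(\epsilon^{3/2}).$$

If $\sum_{k<m}a_k<1/4$, then $m=K$ and $\Pi>3/4$. This contradicts $\mu_K\le\epsilon$ for small $\epsilon$.

Otherwise, $1-a\le(1-\sigma a)(1-(1-\sigma)a)$ gives $\prod_{k<m}(1-a_k)\le e^{-\sigma/4}\Pi$. Also $\Pi\ge3\sigma/4$, because $\sum_{k<m-1}a_k<1/4$. By (20), $2\mu_m\varrho(u_m)=D_m+O(\epsilon^{3/2})$. Hence

$$e^{-\sigma/8}D_0\Pi\le e^{-\sigma/4}D_0\Pi+O(\epsilon^{3/2}).$$

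Since $D_0=4(1-\gamma)\epsilon$, this is impossible for small $\epsilon$. □

Theorems 1–3 together give the announced orders.

**Corollary 1.** *Fix $\gamma,M,\sigma$, and $\bar\mu\ge\max\{1,2/M\}$. Under Assumption 1, Algorithm 1 attains each order in the table of Section 1. For a fixed starting point and $a_k\le\Lambda t_k$, it attains $\epsilon^{-1/2}+(\Lambda\epsilon)^{-1}$. No choice of step sizes of the respective type that keeps the iterates in $\mathcal N(\gamma,M)$ improves any of these orders, even on the family (17) with $q=1$ and $\lambda\in[0,1]$.*

*Proof.* The upper bounds follow from Theorem 1. For the three entries $\epsilon^{-1}$, take $\Lambda=1$.

For the lower bounds, let $\mu_0=2/M$ and

$$u_0=1/\sqrt3,\qquad v_0=2/3,\qquad z_{1,0}=\sqrt3\,\mu_0,\qquad y_0=z_{2,0}=3\mu_0/2.$$

This point is feasible and has $X_0z_0=\mu_0e$ and $\theta_\ell=\lambda$. It therefore satisfies (C3) for every $\lambda\in[0,1]$, and the constant of Theorem 1 is uniform on the family.

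For small $\epsilon$, choose a power of two $\lambda\le1$ with $u_*/4<U\le u_*/2$. Theorem 2 then gives all the lower bounds except the middle entry of the last column, which is Theorem 3. □

## 7. Concluding remarks

On the convex programs considered here, and from a fixed starting point, a ratio $\Lambda$ between the normal and tangential step sizes saves a factor of order $\Lambda$ until the count reaches $\epsilon^{-1/2}$. The final section of [11] asks about filters that treat feasibility and centrality separately. The last column of our table gives a quantitative reason for separating them in the step.

The hard instances in the proof of Corollary 1 have unique, nondegenerate solutions and data of length $O(\log(1/\epsilon))$. The methods covered by Theorem 2 are therefore not polynomial on convex quadratically constrained problems. Those problems are easy for other methods. Our lower bounds measure the cost of combining linearized steps with the residual bound in (3). They do not cover slack resets, second-order corrections, or the least-squares restoration discussed in [11, Section 6.2].

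Two questions remain open. The radius rule and filter of [11], with the Newton-based restoration, need $\Omega(\epsilon^{-1/2})$ steps in the worst case from a fixed starting point, but we have not determined their exact order. We also do not know whether the bound $O(\epsilon^{-1/2})$ survives for the steps (4) when the Hessians are merely Lipschitz continuous.

## Appendix

### Proof of Lemma 1

The convex set

$$\{u\ge0:\ g(u)\le M\bar\mu e,\ \|Au-\beta\|\le M\bar\mu\}$$

has the same recession cone as the set of feasible $u$, so it is bounded. Since $v=h^g(x)-g(u)$, the points $x_0$, $x_k$, and $\hat x$ lie in a fixed ball. All derivative bounds below refer to this ball, enlarged by one in radius.

To bound the multipliers we use a comparison point, as is customary for infeasible methods [13]. Let $\nu=\prod_{j<k}(1-a_j)$. Convexity and (4b) give

$$h^g(x_k)\ge\nu h^g(x_0),\qquad h^A(x_k)=\nu h^A(x_0).$$

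Set $\tilde x=(1-\nu)\hat x+\nu x_0$, or $\tilde x=\hat x$ if $h(x_0)=0$. Then $h^g(\tilde x)\le\nu h^g(x_0)$ and $h^A(\tilde x)=\nu h^A(x_0)$. As $y_k^g>0$, we obtain $y_k^Th(\tilde x)\le y_k^Th(x_k)$.

The function $\ell(\cdot,y_k,z_k)$ is convex. Its gradient inequality between $x_k$ and $\tilde x$ yields

$$z_k^T\tilde x\le f(\tilde u)-f(u_k)+n\mu_k+M\mu_k\|\tilde x-x_k\|\le C.$$

The entries of $\tilde x$ are bounded away from zero, so $z_k$ and $y_k^g=z_k^v$ are bounded. Finally,

$$A^Ty^A=\nabla_u\ell-\nabla f-\nabla g\,y^g+z^u$$

bounds $y_k^A$, because $A$ has full row rank. □

### Proof of Lemma 2

Let $\Delta w$ solve (4), and put $\xi=X^{-1}\Delta x$ and $\zeta=Z^{-1}\Delta z$. Dividing (4c) by the products $x_iz_i\ge\gamma\mu$ gives

$$\xi+\zeta=\pi,\qquad \|\pi\|\le C\tau.$$

The $v$-rows of (4a) read $\Delta y^g=\Delta z^v$, so

$$|\Delta y_i^g|\le y_i^g\|\zeta\|. \tag{22}$$

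The $u$-rows and the rank condition on $A$ then give

$$\|\Delta y\|\le C(\|\xi\|+\|\zeta\|+t)\le C(\|\xi\|+\tau).$$

Together with (5) and (22), this implies $|h^T\Delta y|\le C\mu\delta_f(\|\xi\|+\tau)$.

Multiply (4a) by $\Delta x^T$. Using (4b) and $\Delta x_i\Delta z_i=x_iz_i\xi_i(\pi_i-\xi_i)$, we find

$$\Delta x^TH\Delta x+\sum_ix_iz_i\xi_i^2=\sum_ix_iz_i\xi_i\pi_i+a\,h^T\Delta y-t\,\nabla_x\ell^T\Delta x\le C\mu\tau(\|\xi\|+\tau).$$

Since $H\succeq0$, it follows that $\gamma\|\xi\|^2\le C\tau(\|\xi\|+\tau)$. Hence $\|\xi\|\le C\tau$, and all of (6) follows. The case $a=b=t=0$ shows that the matrix of (4) is nonsingular. □

### Proof of Lemma 3

By Lemma 2, we can choose $\tau_0\le1$ so that $\|\Delta x\|\le1$ and $\|\xi\|,\|\zeta\|\le1/4$. Then $(x^+,z^+)>0$ and $\mu^+\ge\mu/2$.

**1. Complementarity and feasibility.** From (4c) and (6),

$$X^+z^+=(1-b)Xz+\big(b-(1-\sigma)t\big)\mu e+O(\mu\tau^2).$$

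Averaging gives (7), and subtracting the average gives the second part of (9). Using $Xz\ge\gamma\mu e$,

$$x_i^+z_i^+-\gamma\mu^+\ge(1-\gamma)\big(b-(1-\sigma)t\big)\mu-C\mu\tau^2.$$

This gives (8), since $b\ge t$. Next, (4b) and convexity give

$$h^A(x^+)=(1-a)h^A(x),\qquad h_i^g(x^+)=(1-a)h_i^g(x)+E_i,\qquad 0\le E_i\le C\tau^2. \tag{23}$$

This proves the first part of (9).

**2. The third derivative along the step.** Let $L=\ell(\cdot,y,z)$, which is convex on $\mathbb R^n$. For a unit vector $d$, consider

$$\psi(s)=\Delta x^T\nabla^2L(x+sd)\,\Delta x\ge0,\qquad |s|\le1.$$

By (6), $\psi(0)\le C\mu\tau^2$ and $|\psi''|\le C\tau^2$. Taylor expansion at zero, evaluated at $\pm s$, gives

$$|\psi'(0)|\le\psi(0)/s+Cs\tau^2\qquad(0<s\le1).$$

Taking $s=\sqrt{\mu/\bar\mu}$ and maximizing over $d$, we obtain

$$\|\nabla^3L(x)[\Delta x,\Delta x,\cdot\,]\|\le C\sqrt\mu\,\tau^2. \tag{24}$$

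**3. The dual residual.** By (4a) and Taylor's theorem,

$$\nabla_x\ell(w^+)=(1-t)\nabla_x\ell(w)+\tfrac12\nabla^3L(x)[\Delta x,\Delta x,\cdot\,]+\sum_{i=1}^p\Delta y_i^g\,\nabla^2h_i^g(x)\Delta x+O(\tau^3).$$

The matrices $H_i=y_i^g\nabla^2h_i^g(x)$ satisfy $0\preceq H_i\preceq H$. Therefore

$$\|H_i\Delta x\|^2\le\|H_i\|\,\Delta x^TH_i\Delta x\le C\mu\tau^2.$$

By (22), the sum over $i$ is $O(\sqrt\mu\,\tau^2)$. Together with (24) and $\tau\le\sqrt\mu$, this proves (10).

**4. The weighted residual.** The first-order Taylor remainder of $f$ is nonnegative. Hence, by (6) and (24),

$$\sum_{i=1}^py_i^gE_i\le L(x^+)-L(x)-\nabla L(x)^T\Delta x\le C(\mu\tau^2+\sqrt\mu\,\tau^3+\tau^4)\le C\mu\tau^2.$$

From (22), $(y_i^g)^+\le(1+C\tau)y_i^g$. Thus (23) yields

$$\mu^+\delta_f^+\le(1+C\tau)\big((1-a)\mu\delta_f+C\mu\tau^2\big).$$

Since $\mu/\mu^+\le1+C\tau$ by (7), this gives the first part of (11). The second follows from (9) in the same way. □
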